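# The heat equation with a Caputo load on the line $x=t^\omega$, $\omega>1/2$: are the solutions continuous in the order of the load?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LOADED HEAT EQUATION, CAPUTO DERIVATIVE, VOLTERRA EQUATION, SINGULAR LIMIT, GEVREY CLASS

**Object.** We study the first boundary value problem for $u_t-u_{xx}+\lambda\,(D_x^\beta u)|_{x=t^\omega}=f$ on a half-line and a finite time interval, with $\omega>1/2$. Solutions and their second derivatives in $x$ are required to be bounded. Sources are bounded, continuous and Hölder in $x$.

**Goal.** The kernel of the associated Volterra equation is known to converge as $\beta\to2-0$. We ask whether the solutions $u_\beta$ converge.

**Methods.** We use integral equations in spaces of holomorphic functions, freezing of coefficients, and truncated Laplace transforms.

**Results.** Put $\sigma_*=2\omega/(2\omega-1)$ and $\arg\lambda\in(-\pi,\pi]$.

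- If $|\lambda|<e^{|\arg\lambda|}$, the solutions converge for every source.
- If $|\lambda|>e^{|\arg\lambda|}$, the largest response $N_\beta$ to a source $f(t)$ with $|f|\le1$ is doubly exponential:
$$(2-\beta)\ln\ln N_\beta\to(2-1/\omega)(\ln|\lambda|-|\arg\lambda|).$$
- Convergence holds for all $\lambda\notin[1,\infty)$ if the source is uniformly analytic near $t=0$, or is a function $f(t)$ of Gevrey order less than $\sigma_*$. This includes parameters for which the limit problem has infinitely many solutions. The statement fails at Gevrey order $\sigma_*$ and at every $\lambda>1$.

## INTRODUCTION

Loaded equations, in the sense of A. M. Nakhushev [1], contain traces of the unknown function. When the trace has the same order as the differential part, it is no longer a weak perturbation. M. T. Dzhenaliev, M. I. Ramazanov and their co-authors [2]–[4] showed that the heat equation loaded with $u_{xx}$ on a moving line leads to Noetherian Volterra equations whose index depends on $\lambda$. The characteristic equation $\lambda e^{-\sqrt\zeta}=1$, the curve $|\lambda|=e^{|\arg\lambda|}$ and the loss of uniqueness beyond it belong to that line of work.

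The report [5] replaces $u_{xx}$ in the load by a Caputo derivative of order $\beta<2$. It gives conditions for unique solvability. It also shows, in the proof of its Lemma 3.2, that the kernel of the integral equation tends to the kernel of the order-two problem. Later papers treat other fractional loads and fractional diffusion [6]–[8]. To our knowledge, continuity in the order has been examined for these problems only at the level of the equations and their kernels.

This leaves a question. For $\beta<2$ there is exactly one solution, while for $\beta=2$ there may be infinitely many. *Do the fractional solutions converge, and which solution do they select?*

The difficulty is that the fractional load acts like a load of order two with coefficient $\lambda t^{\omega(2-\beta)}$. This coefficient moves slowly along the segment from $0$ to $\lambda$, and it may cross the boundary of stability. For differential equations and maps, the role of analyticity in such slow passages is known from the work of A. I. Neishtadt [9], and the role of Gevrey series from that of C. Baesens [10]. The domain $|\lambda|<e^{|\arg\lambda|}$ also occurs in V. Katsnelson's study [11] of theta summation of the geometric series. These works are close in spirit, but we use none of their results.

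Section 1 collects the tools. Section 2 states the problem and proves convergence for $|\lambda|<e^{|\arg\lambda|}$. Section 3 finds the rate of divergence for $|\lambda|>e^{|\arg\lambda|}$. Section 4 shows that for sufficiently regular sources and $\lambda\notin[1,\infty)$ the fractional order selects the analytic continuation of the Neumann series.

## MAIN PART

## 1 Auxiliary information on fractional derivatives and integral operators

Throughout, $\beta=2-\varepsilon$ with $0\le\varepsilon\le1/2$. The letters $c,C$ denote positive constants independent of $\varepsilon$. Norms of functions are supremum norms unless stated otherwise, and $\hat h$ is the Laplace transform of $h$.

**Definition 1.** The Caputo derivative is
$$D^\beta v(x)=\frac1{\Gamma(\varepsilon)}\int_0^x\frac{v''(\xi)\,d\xi}{(x-\xi)^{1-\varepsilon}}=\frac{x^\varepsilon}{\Gamma(1+\varepsilon)}\int_0^1v''(xy)\,m_\varepsilon(dy),\tag{1.1}$$
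where $m_\varepsilon(dy)=\varepsilon(1-y)^{\varepsilon-1}dy$. With $m_0$ the unit mass at $1$, the last expression gives $D^2v=v''$.

Put
$$k(r)=\frac{e^{-1/(4r)}}{2\sqrt\pi\,r^{3/2}},\qquad k_\varepsilon(r)=\int_0^1y^{-2}k(r/y^2)\,m_\varepsilon(dy).$$
These are probability densities on $(0,\infty)$, holomorphic for $\operatorname{Re}r>0$. Their $L^1$ norms on the ray $\arg r=\vartheta$ are at most $(\cos\vartheta)^{-1/2}$. Since $\hat k(\zeta)=e^{-\sqrt\zeta}$ and $m_\varepsilon[0,y]\le y$,
$$\hat k_\varepsilon(q)=\int_0^1e^{-y\sqrt q}\,m_\varepsilon(dy)\le q^{-1/2},\qquad q>0.\tag{1.2}$$
For $\alpha<\pi/2$ the functions $k(e^{i\vartheta}\,\cdot)$, $|\vartheta|\le\alpha$, form a compact subset of $L^1(0,\infty)$. Mass-preserving dilations are strongly continuous in $L^1$, and $m_\varepsilon$ concentrates at $1$. Hence
$$\sup_{|\vartheta|\le\alpha}\int_0^\infty|k_\varepsilon-k|(re^{i\vartheta})\,dr\to0\qquad(\varepsilon\to0).\tag{1.3}$$

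Let $Q=(0,\infty)\times(0,T]$, and let $E$ be the space of bounded continuous functions on $(0,T]$.

**Definition 2.** A source $f$ is *admissible* if it is bounded and continuous on $[0,\infty)\times(0,T]$ and uniformly Hölder in $x$. A function $u$ is *regular* if it is bounded and continuous on $\overline Q$, the derivatives $u_t,u_x,u_{xx}$ are continuous in $Q$, and $u_{xx}$ is bounded.

By the classical theory of heat potentials [12], for admissible $f$ the only regular solution of $u_t-u_{xx}=f$, $u(x,0)=u(0,t)=0$ is
$$Gf(x,t)=\int_0^t\!\!\int_0^\infty[\Phi(\xi-x,\theta)-\Phi(\xi+x,\theta)]f(\xi,t-\theta)\,d\xi\,d\theta,\qquad\Phi(\xi,\theta)=\frac{e^{-\xi^2/(4\theta)}}{2\sqrt{\pi\theta}}.$$
Every $\varphi\in E$ is an admissible source, and
$$G\varphi=\int_0^t\operatorname{erf}\Big(\frac x{2\sqrt\theta}\Big)\varphi(t-\theta)\,d\theta,\qquad(G\varphi)_{xx}=-\int_0^{t/x^2}k(\rho)\varphi(t-x^2\rho)\,d\rho.\tag{1.4}$$

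**Definition 3.** For $0\le\alpha<\pi/2$ and real $R$, introduce the closed sectors
$$\Sigma_R=\{s:|\arg(s-R)|\le\alpha\},\qquad\Sigma^*=\{\zeta:|\arg\zeta|\le\pi/2-\alpha\}.$$
Let $X_R^\alpha$ be the space of bounded continuous functions on $\Sigma_R$ that are holomorphic in its interior. For $\alpha=0$ there is no holomorphy condition. For $h\in L^1(0,\infty)$ put
$$W_hv(s)=\int_0^\infty h(r)v(s+r)\,dr.$$
Let $\mathcal A$ be the operator-norm closure of the linear span of $I$ and all the $W_h$.

Since $W_hW_g=W_{h*g}$, this is a commutative Banach algebra. By translation, it does not depend on $R$. The next two lemmas are versions of Wiener's lemma and of the usual freezing of coefficients.

**Lemma 1.1.** If $\hat h\ne1$ on $\Sigma^*$, then $I-W_h$ is invertible in $\mathcal A$.

*Proof.* Every nonzero multiplicative functional on the convolution algebra $L^1(0,\infty)$ has the form $g\mapsto\hat g(\zeta)$ with $\operatorname{Re}\zeta\ge0$ [13]. So a character $\chi$ of $\mathcal A$ either annihilates all the $W_g$, or satisfies $\chi(W_g)=\hat g(\zeta)$ for some such $\zeta$.

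In the second case take $g(r)=\exp(-Me^{-i\vartheta}r)$ with $|\vartheta|\le\alpha$. Rotating the path of integration to $\arg r=\vartheta$ gives $\|W_g\|\le1/M$. Thus $|M+\zeta e^{i\vartheta}|\ge M$ for all $M>0$, whence $\operatorname{Re}(\zeta e^{i\vartheta})\ge0$. Therefore $\zeta\in\Sigma^*$, and no character vanishes at $I-W_h$. ∎

A *symbol* is a bounded continuous map $b:\Sigma_R\to\mathcal A$ that is holomorphic in the interior. It defines a bounded operator on $X_R^\alpha$ by $(\operatorname{Op}(b)v)(s)=(b(s)v)(s)$.

**Lemma 1.2.** Let $\mathcal K\subset\mathcal A$ be a compact set of invertible elements. There are $\delta,C>0$ such that $\operatorname{Op}(b)$ is invertible, with $\|\operatorname{Op}(b)^{-1}\|\le C$, for every $R$ and every symbol with values in $\mathcal K$ and Lipschitz constant at most $\delta$.

*Proof.* Let $M\ge1$ bound the compact set $\mathcal K\cup\mathcal K^{-1}$, and let $b_1,b_2$ be $b,b^{-1}$ in either order. Then
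$$(\operatorname{Op}(b_1)\operatorname{Op}(b_2)v-v)(s)=(b_1(s)v_s)(s),\qquad v_s(s')=\big((b_2(s')-b_2(s))v\big)(s').$$
Here $|v_s(s')|\le\min(2M,M^2\delta|s'-s|)\|v\|$, and in particular $v_s(s)=0$.

Choose a finite $1/(8M)$-net for $\mathcal K\cup\mathcal K^{-1}$ consisting of operators $c_jI+W_{h_j}$, $c_j\in\mathbb C$. Then
$$\|\operatorname{Op}(b_1)\operatorname{Op}(b_2)-I\|\le\frac14+\max_j\int_0^\infty|h_j(r)|\min(2M,M^2\delta r)\,dr.$$
For small $\delta$ this is at most $1/2$. So $\operatorname{Op}(b)$ has left and right inverses of norm at most $2M$. ∎

## 2 Continuity in the order for an arbitrary source

### 2.1 Statement of the problem

Fix $\omega>1/2$. Given $\lambda\in\mathbb C$ and an admissible $f$, we seek a regular function $u=u_\beta$ such that
$$u_t-u_{xx}+\lambda\,(D_x^\beta u)(t^\omega,t)=f\ \text{ in }Q,\qquad u(x,0)=u(0,t)=0.\tag{2.1}$$
We use the notation
$$\kappa=2\omega-1,\qquad\nu=\omega/\kappa,\qquad\sigma_*=1+1/\kappa,$$
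$$H_\alpha=\Big\{\lambda:\ |\lambda|<\exp\Big(|\arg\lambda|\cot\Big(\frac\pi4-\frac\alpha2\Big)\Big)\Big\},\qquad H=H_0.$$
Taking logarithms shows that $\lambda\in H_\alpha$ exactly when $\lambda e^{-\sqrt\zeta}\ne1$ on $\Sigma^*$. The sets $H_\alpha$ are open, are star-shaped about $0$, and contain the open unit disc. They increase to $\mathbb C\setminus[1,\infty)$ as $\alpha\to\pi/2$.

### 2.2 Reduction to a Volterra equation

Put $a_\varepsilon(t)=t^{\omega\varepsilon}/\Gamma(1+\varepsilon)$ and
$$K_\varepsilon=a_\varepsilon P_\varepsilon,\qquad P_\varepsilon\varphi(t)=\int_0^{t^{-\kappa}}k_\varepsilon(\rho)\varphi(t-t^{2\omega}\rho)\,d\rho.$$

**Lemma 2.1.** The formula $u=Gf-\lambda G\mu$ is a bijection between the solutions $\mu\in E$ of
$$\mu-\lambda K_\varepsilon\mu=g_\varepsilon,\qquad g_\varepsilon(t)=(D_x^\beta Gf)(t^\omega,t),\tag{2.2}$$
and the regular solutions of (2.1). The functions $g_\varepsilon$ are uniformly bounded and tend pointwise to $g_0$. If $f=f(t)$, then $g_\varepsilon=-K_\varepsilon f$ and
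$$u=G\varphi,\qquad\varphi-\lambda K_\varepsilon\varphi=f.\tag{2.3}$$

*Proof.* For a regular solution, the load $\mu(t)=(D_x^\beta u)(t^\omega,t)$ belongs to $E$, so $u=Gf-\lambda G\mu$. By (1.1) and (1.4), the load of $G\mu$ is $-K_\varepsilon\mu$. This gives (2.2), and the argument is reversible.

The assertion about $g_\varepsilon$ follows from (1.1), since $(Gf)_{xx}$ is bounded and continuous. For (2.3), put $\varphi=f-\lambda\mu$. ∎

From now on we also regard functions of $t$ as functions of
$$s=t^{-\kappa}/\kappa\in[s_T,\infty),\qquad s_T=T^{-\kappa}/\kappa.$$
Then $a_\varepsilon=(\kappa s)^{-\nu\varepsilon}/\Gamma(1+\varepsilon)$ and
$$P_\varepsilon v(s)=\int_0^\infty k_\varepsilon(\rho_s(r))\,\rho_s'(r)\,v(s+r)\,dr,\qquad\rho_s(r)=\kappa s\big[1-(1+r/s)^{-1/\kappa}\big].\tag{2.4}$$

We always take $R\ge\max(1,1/\kappa,s_T)$. For complex $s\in\Sigma_R$ we define (2.4) by integrating over the ray $\arg r=\arg s$, which $\rho_s$ maps into itself. The substitution $r=sy$ then shows that $P_\varepsilon$ acts in $X_R^\alpha$. Domination is provided by the bound $|k_\varepsilon(s\rho)|\le Ck_\varepsilon(C'\rho)$, $\rho>0$, which holds locally uniformly in $s$. Moreover, $\|P_\varepsilon\|\le(\cos\alpha)^{-1/2}$.

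### 2.3 Estimates uniform in the order

**Lemma 2.2.** Given $\Lambda>0$, there are $q,C>0$ such that the equation $\varphi-\lambda K_\varepsilon\varphi=g$, with $g\in E$ and $|\lambda|\le\Lambda$, has the following properties.

(a) If $|g|\le Me^{-qs}$, there is exactly one solution with $e^{qs}\varphi$ bounded, and $|\varphi|\le2Me^{-qs}$.

(b) A bounded continuous solution on $[S,\infty)$, $S\ge s_T$, extends uniquely to a solution in $E$, and
$$\|\varphi\|\le Ce^{qS}\Big(\sup_{s\ge S}|\varphi|+\|g\|\Big).$$

(c) If $\varepsilon>0$, there is exactly one solution in $E$.

The same assertions hold, with the same $q$, when $T$ is decreased.

*Proof.* For real $s$ we have $\rho_s(r)\le r$, so (1.2) gives $P_\varepsilon e^{-qs}\le q^{-1/2}e^{-qs}$. For large $q$ the operator $\lambda K_\varepsilon$ therefore has norm at most $1/2$ in the weighted space. This proves (a).

For (b), extend the given solution by a constant to a function $\tilde\varphi\in E$. The residual $g-(I-\lambda K_\varepsilon)\tilde\varphi$ vanishes for $s\ge S$, so it is at most $C(\|\tilde\varphi\|+\|g\|)e^{q(S-s)}$. Apply (a). The resulting correction vanishes for $s\ge S$, because every term of its Neumann series does. Uniqueness also follows from (a).

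If $\varepsilon>0$, then $|\lambda|a_\varepsilon\le1/2$ on some half-line $[S,\infty)$. The equation is uniquely solvable there, and (b) gives (c). ∎

Thus $u_\beta$ exists and is unique for $\beta<2$, and $K_\varepsilon$ has spectral radius zero for $\varepsilon>0$.

**Lemma 2.3.** Fix $\alpha$. Let $p\in X_R^\alpha$ take values in $\Sigma^*$ and have Lipschitz constant at most $\delta$. Put $w(s)=\exp(-\int_R^sp)$. Then
$$\Big|\frac{P_\varepsilon(wv)(s)}{w(s)}-\int_0^\infty k(r)e^{-p(s)r}v(s+r)\,dr\Big|\le o(1)\|v\|$$
as $\varepsilon,\delta,1/R\to0$, uniformly in $p$, in $s\in\Sigma_R$ and in $v\in X_R^\alpha$.

*Proof.* Rotate the second integral to the ray $\arg r=\arg s$. On this ray $w(s+r)/w(s)$ and $e^{-p(s)r}$ have modulus at most $1$, and they differ by at most $\min(2,\delta|r|^2)$. It therefore suffices to show that $k_\varepsilon(\rho_s)\rho_s'-k\to0$ in $L^1$ of the ray, uniformly in $s$.

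By a change of variable and (1.3), we may replace $k_\varepsilon$ by $k$. As $|s|\to\infty$, the function $k(\rho_s)\rho_s'$ tends to $k$ uniformly on each set $M^{-1}\le|r|\le M$. Its $L^1$ norm on the ray does not exceed that of $k$. So its mass outside that set is uniformly small for large $M$ and $|s|$, and convergence in $L^1$ follows. ∎

**Lemma 2.4.** Let $L\subset H_\alpha$ be compact. There are $\varepsilon_0,R_0,C>0$ such that, for $0\le\varepsilon\le\varepsilon_0$ and $R\ge R_0$, the operator $I-\lambda K_\varepsilon$ has an inverse of norm at most $C$ on $X_R^\alpha$ in each of the following cases:

(a) $\lambda a_\varepsilon(\Sigma_R)\subset L$;

(b) $\lambda\in L$.

*Proof.* (a) By Lemma 1.1, the set $\{I-zW_k:z\in L\}$ is a compact set of invertible elements. The symbol $b(s)=I-\lambda a_\varepsilon(s)W_k$ takes values in it and has Lipschitz constant $O(\varepsilon)$. So Lemma 1.2 applies to $b$. By Lemma 2.3 with $p=0$, the norm of $I-\lambda K_\varepsilon-\operatorname{Op}(b)$ tends to zero as $\varepsilon,1/R\to0$.

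(b) The values of $a_\varepsilon$ on $\Sigma_R$ lie within $O(\varepsilon)$ of $[0,1]$. Apply (a) to a compact neighbourhood of $[0,1]\cdot L$ in $H_\alpha$. ∎

### 2.4 Passage to the limit

**Lemma 2.5.** Let $\Omega$ be a domain containing the open unit disc, and let $f$ be admissible. Suppose that for every compact $L\subset\Omega$ the solutions $\mu_\varepsilon$ of (2.2) satisfy
$$\limsup_{\varepsilon\to0}\ \sup_{\lambda\in L}\|\mu_\varepsilon\|<\infty.$$
Then for each $\lambda\in\Omega$ the functions $u_\beta$ converge uniformly in $Q$ to a regular solution of (2.1) with $\beta=2$. At each point of $Q$, this solution is the analytic continuation to $\Omega$ of
$$Gf-\sum_{n\ge0}\lambda^{n+1}GK_0^ng_0,\qquad|\lambda|<1.\tag{2.5}$$

*Proof.* For $\varepsilon>0$, the value $\mu_\varepsilon(t)=\sum\lambda^nK_\varepsilon^ng_\varepsilon(t)$ is an entire function of $\lambda$. By (1.3) and induction, $K_\varepsilon^ng_\varepsilon\to K_0^ng_0$ boundedly and pointwise for each $n$. By Vitali's theorem, $\mu_\varepsilon(t)$ converges locally uniformly in $\Omega$ to the analytic continuation $\mu_0(t)$ of $\sum\lambda^nK_0^ng_0(t)$.

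The function $\mu_0$ is bounded in $t$, locally uniformly in $\lambda$. By dominated convergence it satisfies (2.2) with $\varepsilon=0$. It is continuous in $t$, because $K_0$ maps $L^\infty$ into $E$. Finally, $\|G(\mu_\varepsilon-\mu_0)\|\le\|\mu_\varepsilon-\mu_0\|_{L^1(0,T)}\to0$. ∎

**Theorem 2.1.** Let $\omega>1/2$ and $|\lambda|<e^{|\arg\lambda|}$. For every admissible $f$, problem (2.1) with $\beta=2$ has a unique regular solution $u_2$, and $u_\beta\to u_2$ uniformly in $Q$ as $\beta\to2-0$.

*Proof.* Apply Lemma 2.4(b) with $\alpha=0$ and a fixed $R$, and then Lemma 2.2(b). It follows that $(I-\lambda K_\varepsilon)^{-1}$ exists on $E$ and is bounded for small $\varepsilon\ge0$, locally uniformly in $\lambda\in H$. Now use Lemma 2.5 with $\Omega=H$. ∎

## 3 Loss of continuity and its rate

In this section we assume that
$$d:=\ln|\lambda|-|\arg\lambda|>0.$$

### 3.1 An almost exact solution of the homogeneous equation

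Fix $d'\in(0,d)$ and an integer $l\ge1$, and put $S=\exp(d'/(\nu\varepsilon))$.

**Lemma 3.1.** There are $\alpha>0$, $R$ and $s_1>R$, independent of $\varepsilon$, such that for small $\varepsilon>0$ some $\psi_\varepsilon\in X_R^\alpha$ satisfies $\|\psi_\varepsilon\|\le C$, $|\psi_\varepsilon(s_1)|\ge c$ and
$$|(I-\lambda K_\varepsilon)\psi_\varepsilon(s)|\le C\exp\big(-c|s|-cS^{l/(l+1)}\big),\qquad s\in\Sigma_R.\tag{3.1}$$

*Proof.* **I. Isolating one characteristic root.** Let $z_0=\ln|\lambda|+i\arg\lambda$, and let $J$ be the segment $[z_0-d',z_0]$. On $J$ we have $\operatorname{Re}z>|\operatorname{Im}z|$, so $\operatorname{Re}z^2>0$. Choose first $\alpha\in(0,\pi/(4l)]$ and then $\eta>0$ so small that
$$z^2-\eta\in\operatorname{int}\Sigma^*,\qquad\eta<4\pi\tan\alpha\,\operatorname{Re}z\qquad(z\in J).\tag{3.2}$$
Put $h_z(r)=e^zk(r)e^{-(z^2-\eta)r}$, so that
$$\hat h_z(\zeta)=\exp\big(z-\sqrt{z^2-\eta+\zeta}\big).$$
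The equation $\hat h_z(\zeta)=1$ has the simple root $\zeta=\eta$. Any other root has the form
$$\zeta=\eta+4\pi ijz-4\pi^2j^2,\qquad j\in\mathbb Z\setminus\{0\}.$$
For $z\in J$ we have $|\operatorname{Im}z|\le\pi$, so such a root satisfies $\operatorname{Re}\zeta\le\eta$ and $|\operatorname{Im}\zeta|\ge4\pi\operatorname{Re}z$. By (3.2) it lies outside $\Sigma^*$.

The function $\tilde h_z(r)=\int_r^\infty e^{-\eta(r'-r)}h_z(r')\,dr'$ belongs to $L^1$, and its transform is $(1-\hat h_z(\zeta))/(\zeta-\eta)$. Put
$$B=I-2\eta W_{e^{-\eta r}},\qquad b_z=I-W_{h_z}+2\eta W_{\tilde h_z}.$$
The corresponding transforms are
$$\frac{\zeta-\eta}{\zeta+\eta}\qquad\text{and}\qquad(1-\hat h_z(\zeta))\frac{\zeta+\eta}{\zeta-\eta}.$$
Hence $I-W_{h_z}=b_zB$. By Lemma 1.1, $b_z$ is invertible for $z\in J$. It depends holomorphically on $z$. So the factorization, the invertibility and (3.2) persist on a compact convex neighbourhood $J'$ of $J$.

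The operator $B$ annihilates $v_0(s)=e^{-\eta(s-R)}$. Integration by parts shows that it has the right inverse
$$B^-v(s)=v(s)-2\eta\int_R^se^{-\eta(s-s')}v(s')\,ds',\qquad\|B^-\|\le1+2/\cos\alpha.$$

**II. Stopping the drift of the coefficient.** Put $\xi=(S/s)^l$, so that $|\arg\xi|\le\pi/4$ on $\Sigma_R$. Define
$$z(s)=z_0+\ln a_\varepsilon(s)-\frac{\nu\varepsilon}l\ln(1-e^{-\xi}).$$
For $|\arg\xi|\le\pi/4$ we have $\ln(1-e^{-\xi})=\ln\min(1,|\xi|)+O(1)$. Therefore, uniformly on $\Sigma_R$,
$$z(s)=z_0-\nu\varepsilon\ln\min(|s|,S)+O(\varepsilon),\qquad z'(s)=-\frac{\nu\varepsilon}s\Big(1-\frac\xi{e^\xi-1}\Big)=O(\varepsilon).$$
In particular, $z(\Sigma_R)\subset J'$ for small $\varepsilon$.

**III. Solving the modified equation.** We solve $\psi=e^{z(s)}P_\varepsilon\psi$. Put $p=z(s)^2-\eta$, $w=\exp(-\int_R^sp)$ and $\psi=wv$. By Lemma 2.3 and step I, the equation becomes
$$\operatorname{Op}(b_{z(\cdot)})Bv=\mathcal Ev,\qquad\|\mathcal E\|\to0\quad(\varepsilon,1/R\to0).$$
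By Lemma 1.2, we can fix $R$ so that $\mathcal T=B^-\operatorname{Op}(b_{z(\cdot)})^{-1}\mathcal E$ has norm at most $1/3$ for all small $\varepsilon$. Then $v=(I-\mathcal T)^{-1}v_0$ is a solution, and $\|v-v_0\|\le1/2$. At $s_1=R+\eta^{-1}\ln(4/3)$ we get $|v(s_1)|\ge1/4$.

The values of $p$ lie in a fixed compact subset of $\operatorname{int}\Sigma^*$. Hence $\psi_\varepsilon=wv$ satisfies $|\psi_\varepsilon(s_1)|\ge c$ and $|\psi_\varepsilon(s)|\le Ce^{-2c|s|}$.

**IV. The residual.** We have
$$(I-\lambda K_\varepsilon)\psi_\varepsilon=(1-\lambda a_\varepsilon e^{-z})\psi_\varepsilon=\big[1-(1-e^{-\xi})^{\nu\varepsilon/l}\big]\psi_\varepsilon.$$
The modulus of the bracket is at most $C|e^{-\xi}|\le C\exp(-\frac12(S/|s|)^l)$. Since $|s|+(S/|s|)^l\ge S^{l/(l+1)}$, estimate (3.1) follows. ∎

**Remark 3.1.** With $\varepsilon=0$ and $z(s)\equiv z_0$, step III gives a nonzero solution of $\psi=\lambda K_0\psi$, which extends to $E$ by Lemma 2.2(b). This recovers the loss of uniqueness at order two for $d>0$; compare [2], [3].

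### 3.2 Small sources with a response of order one

The Gevrey class $\mathcal G^\sigma$ consists of the functions $f\in C^\infty[0,T]$ with $\|f^{(n)}\|\le CA^n(n!)^\sigma$ for some $C,A$. Derivatives here are taken in $t$. We write $u_\beta[f]$ for the solution with source $f$.

**Lemma 3.2.** For suitable $A,c>0$, let $Y\subset\mathcal G^{\sigma_*}$ be the Banach space with norm
$$\|f\|_Y=\sup_n\frac{\|f^{(n)}\|}{A^n(n!)^{\sigma_*}}+\|e^{cs}f\|.$$
There are $f_\varepsilon\in Y$ with $\|f_\varepsilon\|_Y\le C\exp(-cS^{l/(l+1)})$ such that, for every nonempty open $U\subset Q$,
$$\liminf_{\varepsilon\to0}\ \sup_U|u_\beta[f_\varepsilon]|>0.\tag{3.3}$$

*Proof.* Let $r_\varepsilon=(I-\lambda K_\varepsilon)\psi_\varepsilon$. If $s(t)\ge2R$, a disc $|t'-t|\le c_1t$ with small fixed $c_1$ is mapped into the part of $\Sigma_R$ where $|s'|\ge s(t)/2$. Cauchy's inequality and (3.1) give
$$\exp(cS^{l/(l+1)})\,|r_\varepsilon^{(n)}(t)|\le C\,n!\,(c_1t)^{-n}e^{-cs/2}\le CA_1^n(n!)^{1+1/\kappa}.$$
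Take a cut-off $\chi\in\mathcal G^{\sigma_*}$ equal to $1$ for $s\ge3R$ and to $0$ for $s\le2R$. By Leibniz's rule, $f_\varepsilon=\chi r_\varepsilon$ satisfies the stated bound in $Y$.

By Lemma 2.2(c), the function $\varphi_\varepsilon=(I-\lambda K_\varepsilon)^{-1}f_\varepsilon$ equals $\psi_\varepsilon$ for $s\ge3R$. By Lemma 2.2(b), it is bounded in $E$ uniformly in $\varepsilon$.

Suppose that (3.3) fails along a sequence. After passing to a subsequence, $\varphi_\varepsilon\to\varphi$ weak-$*$ in $L^\infty(0,T)$, and $\psi_\varepsilon\to\psi$ locally uniformly inside $\Sigma_R$. The limit $\psi$ is holomorphic and $\psi(s_1)\ne0$. Hence $\varphi=\psi\neq0$ almost everywhere near $t=0$.

On the other hand, $G\varphi=0$ on $U$. Fix a time $t$ that occurs in $U$. The function $G\varphi(\cdot,t)$ is real analytic for $x>0$, so it vanishes identically. Differentiation in $x$ gives
$$\int_0^t\theta^{-1/2}e^{-x^2/(4\theta)}\varphi(t-\theta)\,d\theta=0\qquad(x>0).$$
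This is a Laplace transform in the variable $1/\theta$. Therefore $\varphi=0$ almost everywhere on $(0,t)$, a contradiction. ∎

### 3.3 The rate of divergence

For a nonempty open set $U\subset Q$, put
$$N_\beta(U)=\sup\Big\{\sup_U|u_\beta[f]|:\ f\in E,\ \|f\|\le1\Big\}.$$

**Theorem 3.1.** Let $\omega>1/2$ and $|\lambda|>e^{|\arg\lambda|}$.

(a) For every nonempty open $U\subset Q$,
$$\lim_{\beta\to2-0}(2-\beta)\ln\ln N_\beta(U)=\Big(2-\frac1\omega\Big)\big(\ln|\lambda|-|\arg\lambda|\big).\tag{3.4}$$

(b) There is a source $f\in\mathcal G^{\sigma_*}$, vanishing to infinite order at $t=0$, such that $\limsup_{\beta\to2-0}\sup_U|u_\beta[f]|=\infty$ for every such $U$.

(c) Let $\lambda>1$, and let $f\in C^\infty[0,T]$ have a nonzero Taylor series at $0$. Then (3.4) holds with $\sup_U|u_\beta[f]|$ in place of $N_\beta(U)$.

*Proof.* (a) The right side of (3.4) equals $d/\nu$. Lemma 3.2 gives $N_\beta(U)\ge c\exp(cS^{l/(l+1)})$ for small $\varepsilon$. So the lower limit is at least $\frac l{l+1}\,d'/\nu$. Let $l\to\infty$ and $d'\to d$.

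For the upper limit, take $d''>d$ and $S''=\exp(d''/(\nu\varepsilon))$. Then $a_\varepsilon(S'')\to e^{-d''}$. For small $\varepsilon$ and $s\ge S''$, the values $\lambda a_\varepsilon(s)$ therefore lie in the segment $[0,\lambda e^{-(d+d'')/2}]\subset H$. Lemma 2.4(a) with $\alpha=0$ and $R=S''$, followed by Lemma 2.2(b), gives
$$\|(I-\lambda K_\varepsilon)^{-1}\|_{E\to E}\le Ce^{qS''}.$$
By (2.3), the upper limit is at most $d''/\nu$. Let $d''\to d$.

(b) By Lemma 3.2, the norms on $Y$ of the seminorms $f\mapsto\sup_U|u_\beta[f]|$ tend to infinity. By the Banach–Steinhaus theorem, the upper limit in (b) is infinite for a residual set of $f\in Y$. Intersect these sets over a countable base of open sets $U$.

(c) The upper bound follows from (a). For the lower bound, note that the operator $G\sum\lambda^nK_\varepsilon^n$ is real and positive. Passing to the real or imaginary part of $f$, and changing its sign if necessary, we may assume that $f\ge e^{-cs}$ near $t=0$. Here $c$ is the constant of Lemma 3.2.

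Put $f^+=\max(f,e^{-cs})$. The difference $f-f^+$ vanishes near $t=0$, so by Lemma 2.2(a) its contribution to the solution is bounded uniformly in $\beta$. Since $|f_\varepsilon|\le\|f_\varepsilon\|_Yf^+$, positivity gives
$$\sup_Uu_\beta[f^+]\ge\|f_\varepsilon\|_Y^{-1}\sup_U|u_\beta[f_\varepsilon]|\ge c\exp(cS^{l/(l+1)}).$$
Conclude as in (a). ∎

**Corollary 3.1.** The norms $\|(I-\lambda K_\varepsilon)^{-1}\|_{E\to E}$ remain bounded as $\varepsilon\to0$ if and only if $|\lambda|<e^{|\arg\lambda|}$.

*Proof.* The set of such $\lambda$ is open, because the $K_\varepsilon$ are uniformly bounded. It contains $H$ by the proof of Theorem 2.1. By Theorem 3.1 it lies in $\{|\lambda|\le e^{|\arg\lambda|}\}$, whose interior is $H$. ∎

## 4 Selection of a solution for sufficiently regular sources

### 4.1 Splitting the right-hand side

**Definition 4.** A family $g_\varepsilon\in E$ is *decomposable* if for all $\alpha<\pi/2$ and $q>0$ there are $R$, $C$ and $F_\varepsilon\in X_R^\alpha$ such that
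$$\|F_\varepsilon\|\le C,\qquad|g_\varepsilon(s)-F_\varepsilon(s)|\le Ce^{-qs}\quad(s\ge R).$$

The operators $K_\varepsilon$ are uniformly bounded on $X_R^\alpha$, and $K_\varepsilon e^{-qs}\le Ce^{-qs}$. So applying them preserves decomposability.

The next proof uses the truncated Laplace transform of the Borel–Ritt theorem for Gevrey series; see [14].

**Lemma 4.1.** If $f\in\mathcal G^\sigma$ with $\sigma<\sigma_*$, then the constant family $f$ is decomposable. Hence so is $g_\varepsilon=-K_\varepsilon f$.

*Proof.* Fix $q$, and put $x_n=n/\kappa$ and $D=2eq$. Since $\sigma-1<1/\kappa$, Stirling's formula gives
$$\kappa^{-x_n}\|f^{(n)}\|/n!\le CD^{-x_n}\Gamma(x_n),\qquad n\ge1.$$
So the $n$-th Taylor term of $f$ at $t=0$ equals $f_n\int_0^\infty e^{-ps}p^{x_n-1}dp$, with $|f_n|\le CD^{-x_n}$. Define
$$F(s)=f(0)+\sum_{n\ge1}f_n\int_0^{2q}e^{-ps}p^{x_n-1}dp.$$
For $\operatorname{Re}s\ge0$ the $n$-th term is at most $Ce^{-x_n}$ in modulus. Thus $F$ belongs to every $X_R^\alpha$.

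Let $s$ be large and real, and let $N$ be the least integer with $x_N\ge qs$. Then $1\le x_N\le2qs$. The difference $f-F$ consists of three parts.

- The terms of $F$ with $n\ge N$ contribute at most $Ce^{-qs}$.
- The Taylor remainder of order $N$ is at most $C\Gamma(x_N)(Ds)^{-x_N}\le C(x_N/(Ds))^{x_N}\le Ce^{-qs}$.
- For $1\le n<N$, truncating the integral causes an error of at most
$$Ce^{-x_n}\int_{2q}^\infty e^{-ps}\Big(\frac p{2q}\Big)^{qs}\frac{dp}p\le Ce^{-x_n}e^{-qs}\int_{2q}^\infty e^{-ps/2}\frac{dp}p,$$
where we used $y\le e^{y-1}$. The sum of these errors is at most $Ce^{-qs}$. ∎

**Lemma 4.2.** Let $f$ be admissible. Suppose that, for some $\delta>0$, its restriction to $t<\delta$ extends to a bounded holomorphic function on
$$\{(x,t)\in\mathbb C^2:\ \operatorname{dist}(x,[0,\infty))<\delta,\ |t|<\delta\}.\tag{4.1}$$
Then the family $g_\varepsilon$ in (2.2) is decomposable.

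*Proof.* The function $h=f_{xx}$ is bounded on (4.1) with $\delta$ halved. For small $t$, integration by parts gives $(Gf)_{xx}=(Gf(0,\cdot))_{xx}+Gh$. Hence
$$g_\varepsilon=-K_\varepsilon f(0,\cdot)+a_\varepsilon\int_0^1Gh(yt^\omega,t)\,m_\varepsilon(dy).$$
The first term is uniformly bounded in $X_R^\alpha$ for large $R$. For the second, put $x=yt^\omega$ and write
$$Gh(x,t)=t\sum_\pm\pm\int_0^1d\tau\int_{\mp x}^\infty\Phi(\xi,\tau t)\,h(\xi\pm x,(1-\tau)t)\,d\xi.$$

Let $s\in\Sigma_R$, and define all powers of $t=(\kappa s)^{-1/\kappa}$ through the principal logarithm of $s$. Replace the inner path by the segment from $\mp x$ to $0$, followed by

- the half-line $[0,\infty)$, if $\kappa\ge1$;
- the segment $[0,Mt^{(1-\kappa)/2}]$, where $M^2=4q/\kappa$, if $\kappa<1$.

On every piece $|\arg(\xi^2/t)|\le\alpha$, so $\int|\Phi|\,|d\xi|\le(\cos\alpha)^{-1/2}$. For large $R$ the arguments of $h$ stay in the domain where it is bounded. After linear parametrization of the segments, the integrals are seen to be holomorphic in $s$. They are bounded uniformly in $\tau$ and $y$. Integration in $\tau$ and $y$ therefore gives a bounded family in $X_R^\alpha$.

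For real $s$, nothing has been changed if $\kappa\ge1$. If $\kappa<1$, the omitted part is at most $C\operatorname{erfc}(Mt^{-\kappa/2}/2)\le Ce^{-qs}$. ∎

### 4.2 The selection theorem

**Theorem 4.1.** Let $\omega>1/2$. Suppose that either $f=f(t)\in\mathcal G^\sigma$ with $\sigma<2\omega/(2\omega-1)$, or $f$ satisfies the hypotheses of Lemma 4.2. Then for every $\lambda\in\mathbb C\setminus[1,\infty)$ the solutions $u_\beta$ converge uniformly in $Q$, as $\beta\to2-0$, to a regular solution of the order-two problem. The Neumann series (2.5) continues analytically to $\mathbb C\setminus[1,\infty)$, and the limit equals this continuation.

*Proof.* Let $L\subset\mathbb C\setminus[1,\infty)$ be compact. Choose $\alpha$ with $L\subset H_\alpha$, and choose $q$ as in Lemma 2.2 for some $\Lambda\ge\max_L|\lambda|$. By Lemma 4.1 or 4.2, we can split
$$g_\varepsilon=F_\varepsilon+(g_\varepsilon-F_\varepsilon)$$
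as in Definition 4. Increase $R$ so that Lemma 2.4 applies.

For $\lambda\in L$ and small $\varepsilon$, Lemma 2.4(b) gives a uniformly bounded solution in $X_R^\alpha$ with right-hand side $F_\varepsilon$. Lemma 2.2(a) gives a uniformly bounded solution on $[R,\infty)$ with right-hand side $g_\varepsilon-F_\varepsilon$. For $\varepsilon>0$ their sum equals $\mu_\varepsilon$ on $[R,\infty)$, by uniqueness.

Lemma 2.2(b) now bounds $\|\mu_\varepsilon\|$ uniformly in $\lambda\in L$ and small $\varepsilon$. Apply Lemma 2.5 with $\Omega=\mathbb C\setminus[1,\infty)$. ∎

**Remark 4.1.** By Theorem 3.1(b), the theorem is false for $\sigma=\sigma_*$ whenever $|\lambda|>e^{|\arg\lambda|}$. By Theorem 3.1(c), for $\lambda>1$ the solutions diverge for every nonzero source $f(t)$ analytic on $[0,T]$.

**Remark 4.2.** For the uniformly moving load $x=t$ and real $\lambda$, the results read as follows.

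- For $-e^\pi<\lambda<1$, the solutions converge for every admissible source.
- For $\lambda<-e^\pi$, the limit problem has infinitely many solutions or none. Convergence holds for every $f(t)$ of Gevrey order below $2$, and fails for some $f(t)$ of Gevrey order $2$.
- For $\lambda>1$ and $f\equiv1$, we have $\sup_U|u_\beta|=\exp\big(\lambda^{(1+o(1))/(2-\beta)}\big)$ on every nonempty open $U\subset Q$.

## CONCLUSION

For the Caputo load on $x=t^\omega$ with $\omega>1/2$, convergence of the kernels as $\beta\to2-0$ does not imply convergence of the solutions. We have obtained:

- the exact set of parameters, $|\lambda|<e^{|\arg\lambda|}$, on which the integral equations are uniformly well posed;
- the doubly exponential rate (3.4) of divergence outside the closure of this set;
- a selection rule on $\mathbb C\setminus[1,\infty)$ for the analytic and Gevrey sources of Theorem 4.1, with the sharp Gevrey threshold $2\omega/(2\omega-1)$.

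On the curve $|\lambda|=e^{|\arg\lambda|}$ the resolvents are unbounded, but we have not decided whether $u_\beta$ itself converges there for every admissible source. The endpoint $\lambda=1$ in Theorem 4.1, the lines with $\omega\le1/2$, and the Riemann–Liouville load in time are not treated.
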